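# Integrality Gaps of the Lovász–Schrijver Operator on Nodal Stable Set Formulations

Claude

*Autonomous unpublished manuscript*

**Abstract.** The nodal formulation of the stable set problem has one inequality per vertex, whose best coefficient is the stability number of the neighborhood. Battista, Rossi and Smriglio applied the Lovász–Schrijver operator $N_+$ to it and obtained strong bounds on dense graphs. We study how far this approach can go in the worst case. On graphs with no induced $K_{1,k+1}$, where $k\ge2$, the worst integrality gap is $k$ before lifting and lies between $k/2$ and $(k+1)/2$ after one round. Asymptotically, further rounds gain another factor of two and no more. For fixed $k$ and $\varepsilon>0$, we construct graphs on which a gap of $k/4-\varepsilon$ survives linearly many rounds, even if all valid inequalities supported on a closed neighborhood are added. Conversely, the worst gap is $(1/4+o(1))k$ as $k$ and the number of rounds both tend to infinity. On arbitrary graphs with at most $n$ vertices and unit weights, the worst gap after $t$ rounds, $1\le t\le n$, is $\min\{\sqrt n,n/t\}$ up to a factor $n^{o(1)}$. No complexity assumption is used.

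## 1 Introduction

Let $G=(V,E)$ be a simple graph. A set of vertices is *stable* if it spans no edge, and the *Stable Set Problem* (SSP) asks for the largest size $\alpha(G)$ of such a set. Write $\Gamma(i)$ for the neighborhood of $i$. Any coefficients $r_i\ge\alpha(G[\Gamma(i)])$ give a formulation by *nodal inequalities*:

$$
\alpha(G)=\max\Big\{\sum_{i\in V}x_i:\ \sum_{j\in\Gamma(i)}x_j+r_ix_i\le r_i\ \ (i\in V),\quad x\in\{0,1\}^V\Big\}. \tag{1}
$$

This model goes back to Della Croce and Tadei [6] and Murray and Church [17]. It was examined in depth by Letchford, Rossi and Smriglio [12].

Battista, Rossi and Smriglio [1] proposed lifting (1) with the operator $N_+$ of Lovász and Schrijver [13]. They showed that the resulting semidefinite program (SDP) is at least as strong as the theta relaxation. With $r_i=\alpha(G[\Gamma(i)])$, it closes much of the remaining gap on their dense test graphs. There are two obvious ways to improve it: start from stronger inequalities on each neighborhood, or apply the operator several times. This paper determines the asymptotic limit of both.

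The natural parameter is an upper bound $k$ on the coefficients. The best coefficients are at most $k$ exactly when $G$ has no induced $K_{1,k+1}$. For these graphs we show that the worst gap of the relaxation in [1] is $k/2$, up to an additive $1/2$. Our main construction shows that a gap of $k/4-\varepsilon$ remains after linearly many rounds, whatever valid inequalities are imposed on closed neighborhoods. A rounding argument shows that the constant $1/4$ is approached as $k$ and the number of rounds grow.

We also measure the gap in terms of the number $n$ of vertices. Hardness of approximation gives no guidance here, because the best coefficients are themselves NP-hard to compute. With unit weights the gap never exceeds $\sqrt n$, whereas that of the theta function can be $n^{1-o(1)}$ [8]. We show that the exponent $1/2$ is exact, and that it stays unchanged for $\sqrt n$ rounds.

## 2 Preliminaries

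We write $\Gamma[i]=\Gamma(i)\cup\{i\}$, $\Gamma[S]=\bigcup_{i\in S}\Gamma[i]$ and $x(S)=\sum_{i\in S}x_i$. For $w\ge0$, the largest weight of a stable set is $\alpha(G,w)$. The convex hull of the incidence vectors of stable sets is $\operatorname{STAB}(G)$, and an inequality is *valid* if it holds on this polytope. The term $K_{1,k+1}$-free refers to induced subgraphs. We use $\log$ for the binary logarithm.

### 2.1 The operator and its iterates

For a closed convex set $P\subseteq[0,1]^V$, let $\widehat P=\{(\lambda,\lambda x):\lambda\ge0,\ x\in P\}$. A point $x$ belongs to $N_+(P)$ if there is a matrix

$$
Y=\begin{pmatrix}1&x^\top\\ x&X\end{pmatrix}\succeq0,\qquad \operatorname{diag}(X)=x,
$$

whose columns $Y_0$ and $Y_i$ satisfy $Y_i\in\widehat P$ and $Y_0-Y_i\in\widehat P$ for all $i\in V$. The operator is monotone, $N_+(P)$ is a convex subset of $P$, and no 0–1 point is lost [13]. Its $t$-th iterate is $N_+^t$.

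Call $P$ *down-closed* if $0\le y\le x\in P$ implies $y\in P$. The next fact is standard.

**Property 1.** *If $P$ is down-closed, so is $N_+(P)$.*

Indeed, replacing row and column $i$ of $Y$ by zeros preserves all the conditions. Any coordinate can thus be set to zero, and convexity does the rest.

## 3 Nodal relaxations of the SSP

### 3.1 Linear relaxations

Let $\operatorname{NOD}(G,r)\subseteq[0,1]^V$ be the linear relaxation of (1). As in [1], $\operatorname{NOD}(G,\alpha)$ denotes the strongest choice, $r_i=\alpha(G[\Gamma(i)])$. Let $\operatorname{QSTAB}(G)$ be the polytope given by nonnegativity and the clique inequalities.

To cover every strengthening on neighborhoods, let $\operatorname{LOC}(G)$ be defined by *all* valid inequalities whose support lies in some $\Gamma[i]$. These include the clique, wheel and nodal inequalities, so

$$
\operatorname{STAB}(G)\subseteq\operatorname{LOC}(G)\subseteq\operatorname{QSTAB}(G)\cap\operatorname{NOD}(G,\alpha).
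$$

A lower bound on the gap of $N_+^t(\operatorname{LOC}(G))$ therefore applies to $t$ rounds on any formulation considered in [1].

### 3.2 SDP relaxations

Put

$$
P_t(G)=N_+^t(\operatorname{NOD}(G,\alpha)),\qquad \nu_t(G)=\max\{x(V):x\in P_t(G)\}.
$$

The bound called $\nu(G,\alpha)$ in [1] is $\nu_1(G)$. We study

$$
\gamma_t(k)=\sup_{G\ K_{1,k+1}\text{-free}}\frac{\nu_t(G)}{\alpha(G)},\qquad
g_t(n)=\max_{1\le|V(G)|\le n}\frac{\nu_t(G)}{\alpha(G)}.
$$

Our upper bounds use only two properties of $P_t(G)$. The second follows by an argument of Lovász and Schrijver.

**Lemma 1.** *Let $G$ be $K_{1,k+1}$-free, $k\ge1$, and let $x\in P_t(G)$. Then*

*(a) $x(\Gamma[i])\le k$ for all $i$;*

*(b) $x(T)\le\alpha(G[T])$ whenever $\alpha(G[T])\le t$.*

*Proof.* Part (a) is trivial for an isolated vertex. Otherwise it follows from (1), since $1\le r_i\le k$.

We prove (b) by induction on $t$, the case $t=0$ being trivial. Let $a=\alpha(G[T])\le t$ and let $Y$ certify $x$. For $j\in T$ with $x_j>0$, the point $y=(X_{ij}/x_j)_i$ lies in $P_{t-1}(G)$ and has $y_j=1$. By (1) it vanishes on $\Gamma(j)$. The set $T\setminus\Gamma[j]$ has stability number at most $a-1$, so $y(T)\le a$. Columns with $x_j=0$ vanish. Since $X\succeq xx^\top$, we obtain $x(T)^2\le\sum_{i,j\in T}X_{ij}\le a\,x(T)$. ∎

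The first two levels can be bounded with known tools.

**Theorem 1.** *Let $G$ be $K_{1,k+1}$-free, $k\ge1$, and let $w\ge0$. Then $w^\top x\le k\,\alpha(G,w)$ on $P_0(G)$, and $w^\top x\le\frac{k+1}2\alpha(G,w)$ on $P_1(G)$.*

*Proof.* Repeatedly select a heaviest remaining vertex $i$ and delete $\Gamma[i]$. By Lemma 1(a), each step removes at most $kw_i$ from $w^\top x$. This proves the first bound.

For the second we use the fractional version of Reed's bound [15, Chapter 21]: a graph with maximum degree $\Delta$ and clique number $\omega$ has fractional chromatic number at most $(\Delta+1+\omega)/2$.

By Lemma 1, it suffices to treat a rational $x\in\operatorname{QSTAB}(G)$ satisfying (a). Choose a positive integer $M$ with $Mx$ integral. Substitute for each $i$ a clique of $Mx_i$ vertices of weight $w_i$. The new graph has $\Delta+1\le Mk$ and $\omega\le M$, and its stable sets weigh at most $\alpha(G,w)$. Its total weight $Mw^\top x$ is therefore at most $\frac12M(k+1)\alpha(G,w)$. ∎

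### 3.3 Earlier work on $K_{1,k+1}$-free graphs

Chan and Lau [5] proved a gap bound of $(k+1)/2$ for the clique relaxation of $k$-set packing, a special case. For general $K_{1,k+1}$-free graphs with $k\ge3$, Chalermsook, Gadekar, Khodamoradi and Spoerhase [4] found gaps polynomial in $n$ for the Sherali–Adams hierarchy over $\operatorname{QSTAB}(G)$. They asked what convex relaxations can achieve on this class.

Approximation within $(1/4-\varepsilon)k$ is NP-hard under randomized reductions for large $k$. Lee and Manurangsi [11] proved this assuming the Unique Games Conjecture, and Minzer and Zheng [14] removed that assumption. Such results restrict polynomial-time relaxations, provided $\mathrm{NP}\not\subseteq\mathrm{BPP}$. Theorem 3 below is unconditional and covers linearly many rounds.

On the algorithmic side, the leading constant $1/2$ of Berman [2] was recently lowered to $1/4$ [20, 21]. We claim no new approximation ratio. The purpose of Theorem 5 is to compare the integer optimum with the optimum over $P_t(G)$, and so to show that our examples are asymptotically the worst ones.

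## 4 New gap instances

### 4.1 A fixed number of rounds

**Theorem 2.** *For all $k\ge2$ and $t\ge0$, we have $\gamma_t(k)\ge k/(t+1)$.*

We use the graphs $H_m$, $m\ge2$, of Bishnoi, Ihringer and Pepe [3]. Let $q$ be an odd prime power, and equip $\mathbb F_q^m$ with a symmetric bilinear form of nonsquare determinant. The vertices of $H_m$ are the lines spanned by vectors $v$ for which $v\cdot v$ is a nonzero square. Orthogonal lines are adjacent. For fixed $m$ and $q\to\infty$, the following hold [3]:

- $H_m$ is vertex-transitive, has no $K_m$, and has $\Theta(q^{m-1})$ vertices.
- For $m\ge3$, every neighborhood induces $H_{m-1}$, and every eigenvalue is at least $-q^{(m-2)/2}$.

In particular, for $m\ge3$ the ratio of the least eigenvalue to the degree tends to zero.

*Proof of Theorem 2.* We may assume $k\ge t+1$. Let $H=H_{t+2}$, and take $s$ disjoint copies of its complement, on a total vertex set $V_0$. All neighborhoods in this graph have the same stability number $a\le t+1$. Add $k-a$ disjoint cliques of size $|V_0|$, and join each to $V_0$ by a perfect matching. In the resulting graph $G$, we have $r_i=k$ on $V_0$ and $r_i=2$ elsewhere. Thus $G$ is $K_{1,k+1}$-free and $\alpha(G)\le s(t+1)+k$.

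Fix $\rho\in(t,k)$, and put $\eta=(k-\rho)/(t+1)$ and $\rho_j=\rho+j\eta$. For a clique $F$ of $H$ with $|F|\le t$, let $L_F$ be its set of common $H$-neighbors, with $L_\emptyset=V(H)$. This set induces $H_{t+2-|F|}$.

A *$j$-vector* is obtained by choosing in each copy an $H$-clique $F$ with $|F|\le j$, placing 1 on $F$, and spreading mass $\rho_j-|F|$ uniformly on $L_F$. All other entries are zero. We claim that, for large $q$ and $0\le j\le t$, every $j$-vector $x$ lies in $P_{t-j}(G)$. We use downward induction on $j$.

Let $j=t$. If $i$ belongs to a chosen clique $F$, then $x(\Gamma(i))=0$ and (1) holds. For any other $i\in V_0$, the left side of (1) is at most $k-\eta+o(1)$. Outside $V_0$ it is at most 1. Hence $x\in P_0(G)$.

Let $j<t$. In each copy put $\beta=\rho_j-|F|\ge1$ and $\xi=\beta/|L_F|$. Let $A$ and $D$ be the adjacency matrix and degree of $H[L_F]$. Define $X-xx^\top$ to be zero except for the diagonal blocks

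$$
\xi\Big(I+\frac{\beta-1}{D}A\Big)-\xi^2\mathbf 1\mathbf 1^\top
$$

on the sets $L_F$. Each block annihilates $\mathbf 1$, and for large $q$ it is positive semidefinite on $\mathbf 1^\perp$. Hence $Y\succeq0$, and clearly $\operatorname{diag}(X)=x$.

If $x_i\in\{0,1\}$, then $Y_i$ and $Y_0-Y_i$ are $0$ and $(1,x)$ in some order. If $i\in L_F$, normalizing $Y_i$ replaces $F$ by $F\cup\{i\}$ and keeps the mass $\rho_j$. Normalizing $Y_0-Y_i$ changes only the entries on $L_F$. These remain in $[0,\xi/(1-\xi)]$, and $\beta/(1-\xi)\le\beta+\eta$ for large $q$.

Every point obtained in this way is nonnegative and dominated by a $(j+1)$-vector. By induction and Property 1 it lies in $P_{t-j-1}(G)$, which proves the claim.

The case $j=0$ gives $\nu_t(G)\ge s\rho$. Let $s\to\infty$ and $\rho\to k$. ∎

**Corollary 1.** *For $k\ge2$, we have $\gamma_0(k)=k$ and $k/2\le\gamma_1(k)\le(k+1)/2$.*

### 4.2 Conflict graphs of linear systems

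The next two constructions share a framework. Let $\mathbb F$ be a finite field of characteristic two. A *system* has variables over $\mathbb F$, partitioned into *blocks*, and a set $\mathcal C$ of constraints. A constraint $c$ consists of

- a set of blocks, called its *scope*;
- a vector space $\Lambda_c$ of linear forms in the variables of the scope;
- a linear map $b_c:\Lambda_c\to\mathbb F$.

An assignment $\sigma$ satisfies $c$ if $\phi(\sigma)=b_c(\phi)$ for every $\phi\in\Lambda_c$.

The *conflict graph* [9] has a vertex $(c,\tau)$ for each constraint $c$ and each satisfying assignment $\tau$ of its scope. Two vertices are adjacent if they disagree on a common block. The stability number is the largest number of constraints that one assignment satisfies.

A *combination* is a family $\lambda=(\lambda_c)$ with $\lambda_c\in\Lambda_c$. Let $|\lambda|$ count its nonzero members, and put $\partial\lambda=\sum_c\lambda_c$ and $b(\lambda)=\sum_cb_c(\lambda_c)$. For a form $\phi$, let $\|\phi\|$ count the blocks on which it is nonzero. For $\kappa\ge1$, the system is *$(m,\kappa)$-expanding* if

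$$
|\lambda|\le m\quad\Longrightarrow\quad|\lambda|\le\kappa\|\partial\lambda\|.
$$

This condition does not involve the maps $b_c$. The following lemma adapts the method of Grigoriev [10] and Schoenebeck [18], which Tulsiani [19] applied to conflict graphs.

**Lemma 2.** *Let $G$ be the conflict graph of an $(m,\kappa)$-expanding system. Suppose that every scope has at most $K$ blocks and every block lies in at most $d$ scopes. If $4\kappa K(t+Kd)\le m$, then $N_+^t(\operatorname{LOC}(G))$ contains a point with $x(V)=|\mathcal C|$.*

*Proof.* Put $D=2K(t+Kd)$, so that $2\kappa D\le m$. Call a form $\phi$ *derivable* if $\|\phi\|\le D$ and $\phi=\partial\lambda$ for some $\lambda$ with $|\lambda|\le m$. Expansion then gives $|\lambda|\le m/2$. This $\lambda$ is unique, since the difference of two choices has size at most $m$ and is annihilated by $\partial$. Likewise, if $\phi,\phi'$ are derivable and $\|\phi+\phi'\|\le D$, the sum of their combinations derives $\phi+\phi'$.

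Fix a nontrivial additive character $\chi:\mathbb F\to\{\pm1\}$. The functions $\chi_\phi=\chi\circ\phi$ form a basis of the real functions of $\sigma$. Let $\mathcal F_j$ be the span of those with $\|\phi\|\le j$. It contains every function that depends on at most $j$ blocks. Define a linear functional on $\mathcal F_D$ by

$$
\mathcal L(\chi_\phi)=\begin{cases}\chi(b(\lambda))&\text{if }\lambda\text{ derives }\phi,\\0&\text{if }\phi\text{ is not derivable.}\end{cases}
$$

In particular $\mathcal L(1)=1$.

On forms with $\|\phi\|\le D/2$, derivability of $\phi+\phi'$ is an equivalence relation. Within a class with representative $\phi_0$,

$$
\mathcal L(\chi_\phi\chi_{\phi'})=\mathcal L(\chi_{\phi+\phi_0})\,\mathcal L(\chi_{\phi'+\phi_0}),
$$

and between classes the left side is zero. Hence $\mathcal L(f^2)\ge0$ for all $f\in\mathcal F_{D/2}$. By taking square roots, $\mathcal L$ is nonnegative on every nonnegative function of at most $D/2$ blocks.

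For a vertex $i=(c,\tau)$, let $f_i(\sigma)$ indicate that $\sigma$ extends $\tau$, and set $x_i=\mathcal L(f_i)$. The functions $f_i$ belonging to $c$ sum to the indicator that $c$ is satisfied, namely

$$
|\Lambda_c|^{-1}\sum_{\phi\in\Lambda_c}\chi(b_c(\phi))\chi_\phi .
$$

The functional $\mathcal L$ maps this to 1, so $x(V)=|\mathcal C|$.

Write $v(g)=(\mathcal L(g),(\mathcal L(gf_i))_{i\in V})$. We show by induction on $j\le t$ that $v(g)$ lies in the cone over $N_+^j(\operatorname{LOC}(G))$ whenever $g$ is a product of at most $t-j$ factors of the form $f_i$ or $1-f_i$.

For $j=0$, let $a^\top x\le\beta$ be valid and supported on a closed neighborhood. Its support involves at most $Kd$ constraints. For every $\sigma$, the vector $(f_i(\sigma))_i$ is the incidence vector of a stable set. Thus $g\cdot(\beta-\sum_ia_if_i)$ is a nonnegative function of at most $D/2$ blocks, and $v(g)$ satisfies the homogenized inequality.

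For $j\ge1$, put $f_0=1$ and $Y_{il}=\mathcal L(gf_if_l)$. This matrix is positive semidefinite because $g^2=g$ and $gf_i\in\mathcal F_{D/2}$. Its diagonal and its column $Y_0$ both equal $v(g)$. Moreover, $Y_i=v(gf_i)$ and $Y_0-Y_i=v(g(1-f_i))$, and the induction hypothesis applies to these. If $\mathcal L(g)>0$, then $Y/\mathcal L(g)$ is the required certificate. Otherwise $v(g)=0$.

Taking $j=t$ and $g=1$ completes the proof. ∎

### 4.3 Linearly many rounds

**Theorem 3.** *For all $k\ge5$ and $\varepsilon>0$ there is $\zeta>0$ with the following property. For infinitely many $n$, some $K_{1,k+1}$-free graph $G$ on $n$ vertices satisfies*

$$
\max\{x(V):x\in N_+^t(\operatorname{LOC}(G))\}\ \ge\ \Big(\frac12\Big\lceil\frac k2\Big\rceil-\varepsilon\Big)\alpha(G)\qquad\text{for all }t\le\zeta n.
$$

We place $\ell+1$ unknowns on each vertex of a regular graph and $\ell$ equations on each edge. With random right-hand sides, little more than one edge per vertex can be satisfied. The equations are chosen so that cancellation cannot continue along a path for $\ell$ steps, and this makes the system expanding.

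*Proof.* Let $d=\lceil k/2\rceil$, fix a large integer $\ell$, and put $\beta=1/(6\ell)$.

**Step 1 (Base graph).** Let $B$ be the multigraph formed by $d$ independent random perfect matchings between two sets of $N/2$ vertices. For $f\le N/4$ and $s=\lfloor(1-\beta)f\rfloor\ge1$, the probability that some $s$ vertices span $f$ edges is at most

$$
\binom Ns\binom{ds^2}{f}\Big(\frac4N\Big)^f\le\Big(\frac{\mathrm eN}s\Big)^s\Big(\frac{4\mathrm eds}{N}\Big)^f\le\big(4\mathrm e^2d\,(f/N)^\beta\big)^f .
$$

For a small $\eta=\eta(d,\ell)>0$, this is at most $3^{-f}$ whenever $f\le\eta N$. We may therefore fix $B$ so that every set $F$ of at most $\eta N$ edges touches at least $(1-\beta)|F|$ vertices.

**Step 2 (Equations).** Fix a power of two $q>\max\{d^{\ell+2},2^d\}$, and let $\mathbb F=\mathbb F_q$. Assign an element $a_{u,c}\in\mathbb F$ to each incidence of a vertex $u$ with an edge $c$. By a greedy choice, distinct incidences receive distinct elements whenever their vertices are within distance $\ell$.

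Each vertex $u$ of $B$ is a block with variables $\sigma_{u,0},\dots,\sigma_{u,\ell}$. A polynomial $p=\sum_jp_jT^j\in\mathbb F[T]$ of degree at most $\ell$ defines the form $[p]_u=\sum_jp_j\sigma_{u,j}$. Each edge $c=uv$ is a constraint with scope $\{u,v\}$ and

$$
\Lambda_c=\big\{[(T+a_{u,c})p]_u+[(T+a_{v,c})p]_v:\ \deg p<\ell\big\}.
$$

This space has dimension $\ell$. A combination $\lambda$ amounts to one polynomial $p_c$ per edge. The part of $\partial\lambda$ on block $u$ corresponds to $\sum_{c\ni u}(T+a_{u,c})p_c$.

**Step 3 (Expansion).** Let $F=\{c:p_c\ne0\}$ have at most $\eta N$ edges, and let $Z$ be the set of blocks on which $\partial\lambda$ is nonzero. We work in the subgraph formed by $F$, with vertex set $V(F)$. Every vertex of degree one belongs to $Z$. Call a vertex *passive* if it has degree two and is not in $Z$.

Consider a walk $c_0,u_1,c_1,\dots,u_j,c_j$ through distinct passive vertices, where $1\le j\le\ell$ and $c_{i-1},c_i$ are the two edges at $u_i$. At each $u_i$ we have $(T+a_{u_i,c_{i-1}})p_{c_{i-1}}=(T+a_{u_i,c_i})p_{c_i}$. Therefore

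$$
p_{c_0}\prod_{i=1}^j(T+a_{u_i,c_{i-1}})=p_{c_j}\prod_{i=1}^j(T+a_{u_i,c_i}).
$$

The $2j$ linear factors are distinct. It follows that $c_0\ne c_j$. It also follows that $p_{c_0}$ has $j$ distinct roots, so $j<\ell$.

Hence no cycle consists of passive vertices, and $F$ splits into trails of at most $\ell$ edges with passive interior vertices and non-passive ends. Counting ends gives

$$
|F|\le\frac\ell2\sum_{u\text{ not passive}}\deg u .
$$

A non-passive vertex satisfies $\deg u\le3(\deg u-2)+4\cdot\mathbf 1_{u\in Z}$. For a passive vertex the right side is zero. Consequently

$$
|F|\le\frac\ell2\big(6|F|-6|V(F)|+4|Z|\big)\le3\ell\beta|F|+2\ell|Z|=\frac{|F|}2+2\ell|Z| .
$$

So the system is $(\eta N,4\ell)$-expanding.

**Step 4 (Stability number).** Choose the maps $b_c$ independently and uniformly. A fixed assignment satisfies each constraint with probability $q^{-\ell}$, independently. The probability that some assignment satisfies at least $(1+2/\ell)N$ constraints is at most

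$$
q^{(\ell+1)N}\,2^{dN/2}\,q^{-(\ell+2)N}<1 .
$$

Fix maps for which this does not happen. Their conflict graph $G$ has $\alpha(G)<(1+2/\ell)N$ and $n=\frac12dNq^{\ell+2}$ vertices.

The vertices belonging to one constraint form a clique. As observed in [7], every neighborhood is thus covered by $2d-1\le k$ cliques, so $G$ is $K_{1,k+1}$-free.

Lemma 2, with $K=2$, gives a point of value $dN/2$ whenever $32\ell(t+2d)\le\eta N$. For large $N$ this includes all $t\le\zeta n$, where $\zeta>0$ depends only on $d$ and $\ell$. The gap exceeds $d/(2+4/\ell)$, which is at least $d/2-\varepsilon$ for large $\ell$. ∎

### 4.4 Graphs of a given order

**Theorem 4.** *There is an absolute constant $C$ such that, for $n\ge4$ and $1\le t\le n$,*

$$
2^{-C\sqrt{\log n\log\log n}}\,\min\{\sqrt n,n/t\}\ \le\ g_t(n)\ \le\ \min\{\sqrt n,n/t\}.
$$

*The lower bound also holds with $\operatorname{LOC}(G)$ in place of $\operatorname{NOD}(G,\alpha)$.*

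The instances are random systems built from a code, as in [19]. We choose their density so that Lemma 2 covers entire neighborhoods.

*Proof.* Theorem 1 with $k=\alpha(G)$ bounds the gap by $\alpha(G)$. The gap is also at most $n/\alpha(G)$, and hence at most $\sqrt n$. If $\alpha(G)\le t$, it equals 1 by Lemma 1(b). Otherwise it is at most $n/t$.

For the lower bound we may assume that $n$ is large. Put

$$
K=\lceil4\log n\rceil,\qquad\beta=\Big\lceil\sqrt{\log n/\log\log n}\Big\rceil,\qquad R=28K^3n^{2/\beta},\qquad t'=\max\{\sqrt n,t\}.
$$

Let $\Lambda\subseteq\mathbb F_2^K$ be a maximal linear code with minimum distance greater than $2\beta$. The balls of radius $2\beta$ around its words cover $\mathbb F_2^K$, so $A=2^K/|\Lambda|$ is at most $(K+1)^{2\beta}$. Thus $AR=2^{O(\sqrt{\log n\log\log n})}$.

Set $N=\lceil Rt'\rceil$ and $\Delta=\lfloor n/(AN)\rfloor$. If $\Delta=0$, then $n/t'\le2AR$ and the claim is trivial. Otherwise, take $K$ groups of $N$ binary variables, each variable being a block. Create $\Delta N$ constraints. Each picks one uniformly random variable from every group, independently, and uses $\Lambda$ as its space of forms. The conflict graph has $A\Delta N\le n$ vertices.

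Expose one by one the $Ks$ choices made by $s$ given constraints. Each repeats an earlier variable with probability at most $s/N$. So the probability that some $s$ constraints have at least $\beta s$ repetitions is at most

$$
n^s\binom{Ks}{\beta s}\Big(\frac sN\Big)^{\beta s}\le\big(n(Ks/N)^\beta\big)^s .
$$

This is at most $n^{-s}$ for $s\le m:=N/(Kn^{2/\beta})$. With high probability, no such set exists for any $1\le s\le m$. A combination of size $s\le m$ has at least $(2\beta+1)s$ variable occurrences, and at most $2\beta s$ of them involve repeated variables. The system is therefore $(m,1)$-expanding.

The number of scopes containing a given variable is binomial with mean $\Delta\le\sqrt n$. By the Chernoff bound, with high probability all these numbers are at most $d=6\sqrt n$. Fix scopes with both properties. Since $4K(t+Kd)\le28K^2t'\le m$, Lemma 2 gives a point of value $\Delta N$ for every choice of right-hand sides.

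For random right-hand sides, the probability that some assignment satisfies $2N$ constraints is at most

$$
2^{KN}(\Delta NA\,2^{-K})^{2N}\le2^{-KN/2}.
$$

Hence we can have $\alpha(G)<2N$. The gap is then at least $\Delta/2\ge n/(8ARt')$, and $n/t'=\min\{\sqrt n,n/t\}$. ∎

## 5 A matching upper bound

We now show that the constant $1/4$ in Theorem 3 cannot be raised. The proof builds a stable set in small batches and charges each batch to a potential. The potential is a weighted Motzkin–Straus form [16] with an entropy penalty.

Write $u\simeq v$ if $u\in\Gamma[v]$. Sums over $u\simeq v$ run over ordered pairs, including those with $u=v$. Given weights $w>0$, put $s_v=\sqrt{w_v}$. For a vector $z\ge0$, define

$$
Q(U)=\sum_{u,v\in U,\ u\simeq v}z_uz_v,\qquad h(U)=\sum_{u\in U}s_uz_u,\qquad h_v=h(\Gamma[v]).
$$

For an integer $J\ge2$, set

$$
\varepsilon=1/J,\qquad M=J2^J,\qquad t_0=4JM,\qquad\delta=\varepsilon/(4M^{3/2}).
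$$

### 5.1 Selecting one batch

**Lemma 3.** *Let $G$ have at least one vertex, and let $z>0$ satisfy $z(\Gamma[v])\le s_v$ for all $v$. Suppose that every set $T$ with $\sum_{v\in T}z_v/s_v\ge\delta$ contains a stable set of size $t_0$. Then some nonempty stable set $S$ satisfies*

$$
Q(\Gamma[S])+2\varepsilon h(\Gamma[S])\le(1/4+16\varepsilon)\,w(S). \tag{2}
$$

*Proof.* Call $v$ *good* if $h_v\le2w_v$. If a good vertex has $z(\Gamma[v])<\varepsilon s_v$, then $S=\{v\}$ satisfies (2). Assume that there is no such vertex.

**Step 1 (One neighborhood).** The constant $1/4$ arises as in the maximum-degree proof of Mantel's theorem. Fix a good $v$, and let $d_u=z(\Gamma[u]\cap\Gamma[v])$ for $u\in\Gamma[v]$. Let $\ell$ be the largest number for which

$$
W_v=\{u\in\Gamma[v]:d_u\ge\ell\}
$$

has $z(W_v)\ge\varepsilon s_v$. The vertices with $d_u>\ell$ have mass less than $\varepsilon s_v$. For $u\in W_v$, the set $\Gamma[v]\setminus\Gamma[u]$ has mass at most $s_v-\ell$. Hence

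$$
Q(\Gamma[v]\setminus\Gamma[u])\le\sum_{a\in\Gamma[v]\setminus\Gamma[u]}z_ad_a\le\ell(s_v-\ell)+\varepsilon s_v^2\le(1/4+\varepsilon)w_v. \tag{3}
$$

**Step 2 (A common center).** We find a vertex $u$ and a stable set $I$ of good vertices such that

$$
u\in W_v\ \text{ for all }v\in I,\qquad w(I)\ge Mh_u. \tag{4}
$$

Let $Z=\sum_vz_vs_v^3$. For $0\le\theta\le2$, the weighted arithmetic–geometric mean inequality and symmetry give

$$
\sum_{u\simeq v}z_uz_vs_u^\theta s_v^{2-\theta}\le\sum_{u\simeq v}z_uz_vs_v^2\le Z .
$$

Hölder's inequality gives $h_u^{3/2}\le s_u^{1/2}\sum_{v\in\Gamma[u]}z_vs_v^{3/2}$. Taking $\theta=1$ and $\theta=1/2$, we obtain

$$
\sum_uz_us_uh_u\le Z,\qquad\sum_uz_uh_u^{3/2}\le Z. \tag{5}
$$

By the first inequality, the vertices that are not good contribute at most $Z/2$ to $Z$. Therefore

$$
\sum_{v\text{ good}}\ \sum_{u\in W_v}z_uz_vw_v\ge\varepsilon Z/2 .
$$

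The pairs with $w_v<\varepsilon h_u/4$ contribute at most $\frac\varepsilon4\sum_uz_uh_us_u\le\varepsilon Z/4$ to this sum. Let $T_u$ consist of the good vertices $v$ with $u\in W_v$ and $w_v\ge\varepsilon h_u/4$. By the second inequality in (5), some $u$ satisfies

$$
\sum_{v\in T_u}z_vw_v\ge\frac\varepsilon4h_u^{3/2}.
$$

If a vertex $v\in T_u$ has $w_v\ge Mh_u$, take $I=\{v\}$. Otherwise $s_v^3<(Mh_u)^{3/2}$ on $T_u$, so $\sum_{v\in T_u}z_v/s_v\ge\delta$. Then $T_u$ contains a stable set $I$ of size $t_0$, and $w(I)\ge t_0\varepsilon h_u/4=Mh_u$. This proves (4).

**Step 3 (Sampling).** Let $S$ contain each member of $I$ independently with probability $p$, to be chosen from $\{2^{-1},\dots,2^{-J}\}$. Put $I_a=I\cap\Gamma[a]$, $m_a=|I_a|$ and $\pi_a=\min\{1,pm_a\}$.

If $a,b\in\Gamma[S]$, then either $S$ meets $I_a\cap I_b$, or it meets both of the disjoint sets $I_a\setminus I_b$ and $I_b\setminus I_a$. This has probability at most $p|I_a\cap I_b|+\pi_a\pi_b$. We use this estimate for pairs outside $\Gamma[u]$. The pairs with an end in $\Gamma[u]$ contribute at most $2h_u$ to $Q(\Gamma[S])$. By (3) and $\pi_a\pi_b\le(\pi_a^2+\pi_b^2)/2$,

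$$
\mathbb E\,Q(\Gamma[S])\le2h_u+(1/4+\varepsilon)\,p\,w(I)+\sum_as_az_a\pi_a^2. \tag{6}
$$

For $m_a\ge1$ we have $\pi_a^2/p=m_a\min\{pm_a,1/(pm_a)\}$. The sum of this expression over the $J$ values of $p$ is at most $4m_a$. Moreover,

$$
\sum_as_az_am_a=\sum_{v\in I}h_v\le2w(I).
$$

So we can choose $p$ such that the last term of (6) is at most $8\varepsilon p\,w(I)$. By (4), $2h_u\le2\varepsilon p\,w(I)$. Finally, $\mathbb E\,h(\Gamma[S])\le2p\,w(I)$.

The left side of (2) thus has expectation at most $(1/4+15\varepsilon)p\,w(I)$, which is less than that of the right side. Some outcome satisfies (2) strictly, and it is necessarily nonempty. ∎

### 5.2 The rounding theorem

**Theorem 5.** *There is an absolute constant $C$ such that, for all $k,t\ge2$, every $K_{1,k+1}$-free graph $G$, all $w\ge0$ and all $x\in P_t(G)$,*

$$
w^\top x\le\Big(\frac14+\frac C{\log\min\{k,t\}}\Big)k\,\alpha(G,w).
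$$

*Proof.* Choose an absolute constant $C_0$ such that $\mathrm e^Jt_0/\delta<C_0^J$ for every $J\ge2$. Let $J$ be the largest integer with $C_0^J\le\min\{k,t\}$. If $J<2$, Theorem 1 suffices. Otherwise $t\ge t_0$ and $k>\mathrm e^Jt_0/\delta$.

The conclusions of Lemma 1 pass to induced subgraphs, so we may delete all vertices with $w_vx_v=0$. Put $a_v=s_vx_v/k$ and $\psi(y)=(1+y)\ln(1+y)-y$. For $z\ge0$, define

$$
F(z)=2\sum_vs_vz_v-\sum_{u\simeq v}z_uz_v-2\varepsilon\sum_vs_va_v\,\psi(z_v/a_v).
$$

Let $\Phi(R)$ be the maximum of $F$ over the vectors supported in $R\subseteq V$. It is attained because $F(z)\le\sum_v(2s_vz_v-z_v^2)$.

By Lemma 1(a),

$$
\sum_{u\simeq v}a_ua_v\le k^{-2}\sum_vw_vx_v\,x(\Gamma[v])\le w^\top x/k .
$$

Since $\sum_vs_va_v=w^\top x/k$ and $2\psi(1)<1$, it follows that

$$
\Phi(V)\ge F(a)\ge(1-\varepsilon)\,w^\top x/k. \tag{7}
$$

We prove by induction on $|R|$ that

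$$
\Phi(R)\le(1/4+16\varepsilon)\,\alpha(G[R],w). \tag{8}
$$

The empty case is trivial. Let $z$ attain $\Phi(R)$. If $z_v=0$ for some $v\in R$, apply the induction hypothesis to $R\setminus\{v\}$. Otherwise the partial derivatives vanish on $R$:

$$
s_v=z(\Gamma[v])+\varepsilon s_v\ln(1+z_v/a_v)\qquad(v\in R). \tag{9}
$$

Both terms on the right are nonnegative. Hence $z(\Gamma[v])\le s_v$ and $z_v/s_v\le\mathrm e^Jx_v/k$. If $T\subseteq R$ has no stable set of size $t_0$, Lemma 1(b) gives

$$
\sum_{v\in T}z_v/s_v\le\mathrm e^Jt_0/k<\delta .
$$

So Lemma 3 applies to $G[R]$ and yields a nonempty stable set $S$.

Let $U=\Gamma[S]\cap R$, and obtain $z'$ from $z$ by setting the entries in $U$ to zero. Expanding and using (9),

$$
\begin{aligned}
F(z)-F(z')&=Q(U)+2\sum_{v\in U}z_v\big(s_v-z(\Gamma[v])\big)-2\varepsilon\sum_{v\in U}s_va_v\psi(z_v/a_v)\\
&=Q(U)+2\varepsilon\sum_{v\in U}s_v\big(z_v-a_v\ln(1+z_v/a_v)\big)\\
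&\le Q(U)+2\varepsilon h(U).
\end{aligned}
$$

By (2), $\Phi(R)\le\Phi(R\setminus U)+(1/4+16\varepsilon)w(S)$. The union of $S$ with any stable subset of $R\setminus U$ is stable, so (8) follows.

Inequalities (7) and (8) prove the theorem, since $\varepsilon=O(1/\log\min\{k,t\})$. ∎

**Corollary 2.** *For all $k\ge2$ and $t\ge0$, we have $\gamma_t(k)\ge k/\min\{t+1,4\}$. Moreover, $\gamma_t(k)/k\to1/4$ as $\min\{k,t\}\to\infty$.*

*Proof.* Combine Theorems 2, 3 and 5. For $k\le4$, the bound $\gamma_t(k)\ge k/4$ is trivial. ∎

## 6 Conclusions

For $K_{1,k+1}$-free graphs with $k\ge2$, the results are as follows.

| Rounds $t$ | Lower bound on $\gamma_t(k)$ | Upper bound on $\gamma_t(k)$ |
|---|---|---|
| $0$ | $k$ | $k$ |
| $1$ (the relaxation of [1]) | $k/2$ | $(k+1)/2$ |
| $2$ | $k/3$ | $(k+1)/2$ |
| $t\ge3$ | $k/4$ | the smaller of $(k+1)/2$ and $(1/4+C/\log\min\{k,t\})k$ |

The lower bounds use unit weights, and the upper bounds in the table hold for all nonnegative weights. For large $k$, the single round used in [1] halves the worst gap of the linear relaxation. Stronger neighborhood inequalities and up to $\zeta n$ rounds can together halve it only once more. For unrestricted graphs with unit weights, they do not change the exponent of $n$ within the first $\sqrt n$ rounds.

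Two questions are left open. We have located $\gamma_1(k)$ only to within $1/2$. We also have not determined the leading constant for any fixed $t\ge2$. In particular, it would be interesting to know whether three rounds already reach $(1/4+o(1))k$.

## References

1. F. Battista, F. Rossi, S. Smriglio. Application of the Lovász–Schrijver operator to compact stable set integer programs. arXiv:2407.19290.
2. P. Berman. A $d/2$ approximation for maximum weight independent set in $d$-claw free graphs. *Nordic J. Comput.* 7, 2000.
3. A. Bishnoi, F. Ihringer, V. Pepe. A construction for clique-free pseudorandom graphs. *Combinatorica* 40, 2020.
4. P. Chalermsook, A. Gadekar, K. Khodamoradi, J. Spoerhase. Independent set in $k$-claw-free graphs: conditional $\chi$-boundedness and the power of LP/SDP relaxations. arXiv:2308.16033.
5. Y. H. Chan, L. C. Lau. On linear and semidefinite programming relaxations for hypergraph matching. *Math. Program.* 135, 2012.
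6. F. Della Croce, R. Tadei. A multi-KP modeling for the maximum-clique problem. *European J. Oper. Res.* 73, 1994.
7. P. Dvořák, A. E. Feldmann, A. Rai, P. Rzążewski. Parameterized inapproximability of independent set in $H$-free graphs. *Algorithmica* 85, 2023.
8. U. Feige. Randomized graph products, chromatic numbers, and the Lovász $\vartheta$-function. *Combinatorica* 17, 1997.
9. U. Feige, S. Goldwasser, L. Lovász, S. Safra, M. Szegedy. Interactive proofs and the hardness of approximating cliques. *J. ACM* 43, 1996.
10. D. Grigoriev. Linear lower bound on degrees of Positivstellensatz calculus proofs for the parity. *Theoret. Comput. Sci.* 259, 2001.
11. E. Lee, P. Manurangsi. Hardness of approximating bounded-degree Max 2-CSP and independent set on $k$-claw-free graphs. arXiv:2309.04099.
12. A. N. Letchford, F. Rossi, S. Smriglio. The stable set problem: clique and nodal inequalities revisited. *Comput. Oper. Res.* 123, 2020.
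13. L. Lovász, A. Schrijver. Cones of matrices and set-functions and 0–1 optimization. *SIAM J. Optim.* 1, 1991.
14. D. Minzer, K. Z. Zheng. Near optimal alphabet-soundness tradeoff PCPs. arXiv:2404.07441.
15. M. Molloy, B. Reed. *Graph Colouring and the Probabilistic Method.* Springer, 2002.
16. T. S. Motzkin, E. G. Straus. Maxima for graphs and a new proof of a theorem of Turán. *Canad. J. Math.* 17, 1965.
17. A. T. Murray, R. L. Church. Facets for node packing. *European J. Oper. Res.* 101, 1997.
18. G. Schoenebeck. Linear level Lasserre lower bounds for certain $k$-CSPs. *FOCS*, 2008.
19. M. Tulsiani. CSP gaps and reductions in the Lasserre hierarchy. *STOC*, 2009.
20. Almost tight bound for weighted $k$-set packing. Preprint, arXiv:2612.06893, 2026.
21. Settling the approximability of $k$-set packing, $k$-dimensional matching, and $k$-matroid intersection. Preprint, arXiv:2612.07662, 2026.
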